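# When Optimizer Memory Anneals Every Smooth Scale-Invariant Loss: A Frequency Criterion and a Sharp Threshold for Linear AdEMAMix

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow momentum can inflate the norm of scale-invariant weights and thereby anneal their rotation at a constant learning rate. Existing accounts prescribe the correlations of the gradients, although in training the gradients respond to the weights. We determine when the effect survives this feedback, for optimizers that are linear in gradients tangent to the weights. Coordinatewise preconditioning is not covered.

To each method whose response settles geometrically, we attach one function of frequency, its *radial symbol*. If the symbol is positive and the memory grows in proportion to time, the mean squared gradient is $O(1/T+\sigma/\sqrt T)$ on every smooth scale-invariant loss, with no condition relating step size to smoothness. If the symbol is negative anywhere and the method applies gradients without delay, then on some uniformly smooth loss in dimension $T+1$, the exact gradients stay bounded away from zero for $T$ steps.

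For linear AdEMAMix with its warm-up continued indefinitely, the transition occurs when $\alpha_t(1-\beta^{(s)}_t)$ tends to $2\eta\lambda/(2-\eta\lambda)$. For two buffers with constant hyperparameters, we also find the exact extremes of the rotation rate over all losses. Where uncorrelated gradients predict a slowdown of $1+\alpha$, the slowdown guaranteed on every loss is $\sqrt{1+\alpha}$.

## 1 Introduction

AdEMAMix adds a slow, separately weighted momentum buffer to AdamW and improves language-model pretraining (Pagliardini et al., 2025). Graldi, Orvieto and Koloskova (2026a), hereafter GOK, traced much of this gain to geometry. The slow buffer enlarges the norm of scale-invariant weights, and larger weights turn more slowly. The optimizer thus creates an annealing schedule of its own.

GOK support this explanation with interventions on the norm and with a model whose inputs are uncorrelated across steps, up to a constant mean. The model contains no loss function. It cannot tell us whether cooling persists once gradients react to the weights, or whether the resulting schedule makes training converge.

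> *Which optimizers anneal themselves on every scale-invariant loss, and what does this annealing guarantee?*

We answer this question using one property of the gradients: each is orthogonal to the current weights. When the weights are a linear function of past gradients, orthogonality becomes a linear constraint on the gradient power spectrum. This constraint controls the norm along every trajectory. We also show that smooth losses realize the extreme behavior it permits, so the conditions we obtain are sharp.

**Our Contributions.**

- **A dichotomy for linear optimizers.** For methods with a geometrically settling response, the sign of the radial symbol decides convergence (Theorem 5.3). A positive symbol makes the norm behave as an AdaGrad accumulator and gives a noise-adaptive rate on all smooth losses. If the symbol is negative somewhere, and the method has no delay and slowly varying memory weights, then no dimension-free rate is possible, even without noise. We leave open the boundary case where the minimum of the symbol is zero.
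- **A sharp threshold for linear AdEMAMix.** At constant learning rate and weight decay, its continued warm-up yields the rate $O(1/T+\sigma/\sqrt T)$ when the slow gain exceeds $2\eta\lambda/(2-\eta\lambda)$. Below this value it fails in the worst case (Corollary 6.1).
- **The extremes of rotational cooling.** For two constant timescales, and for any number under an explicit condition, we give sharp bounds on the long-run rotation rate with no statistical assumption on the gradients (Theorem 4.1).

Appendix A discusses earlier work and the origins of our techniques.

## 2 Background: Linear Memory and Scale-Invariant Dynamics

### 2.1 Linear AdEMAMix

Fix a learning rate $\eta>0$ and a weight decay $\lambda$ with $\delta:=1-\eta\lambda\in(0,1)$. An optimizer with $K$ buffers and inputs $a_t\in\mathbb R^d$ follows

$$
m^{(j)}_{t+1}=\beta_{j,t}m^{(j)}_t+(1-\beta_{j,t})a_t,\qquad
u_t=\sum_{j=1}^K\alpha_{j,t}m^{(j)}_{t+1},\qquad
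x_{t+1}=\delta x_t-\eta u_t. \tag{2.1}
$$

*Linear AdEMAMix* has a fast buffer with amplitude $1$ and retention $\beta^{(f)}$, and a slow buffer with amplitude $\alpha_t$ and retention $\beta_t^{(s)}$. This is the update model of GOK (Sec. 4.2).

For constant coefficients, put $\zeta=e^{\mathrm i\omega}$ and

$$
H(\zeta)=\sum_j\frac{\alpha_j(1-\beta_j)}{\zeta-\beta_j},\qquad
E(\omega)=\zeta H(\zeta),\qquad
W(\omega)=\frac{E(\omega)}{\zeta-\delta}.
$$

An input of frequency $\omega$ reaches the update with gain $E(\omega)$ and the weights with gain $-\eta W(\omega)$.

### 2.2 Losses, Tangency, and Oracles

A loss $L$ is scale-invariant if it depends only on $\hat x=x/\|x\|$. Its spherical gradient $g(x):=\|x\|\nabla L(x)$ depends only on $\hat x$ and is orthogonal to $x$. We call $L$ *$\ell$-smooth* if $\|g(x)-g(x')\|\le\ell\|\hat x-\hat x'\|$. Convexity is never assumed.

Inputs are *tangent* if $\langle a_t,x_t\rangle=0$ for all $t$. Minibatch gradients of a scale-invariant group are tangent, and remain so after clipping or any other scalar normalization. Our pathwise statements need nothing more about the loss. They therefore apply to each such group of a network separately.

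**Assumption 2.1 (Stochastic Oracle).** The inputs are tangent. Conditionally on the past, $a_t$ has mean $g_t:=g(x_t)$ and variance at most $\sigma^2$.

The size of these inputs does not depend on the radius, as in GOK's model. If $x_t=0$, we let $\hat x_t$ be any unit vector.

## 3 The Closed-Loop Puzzle

Suppose $1-\delta\ll1-\beta^{(s)}\ll1-\beta^{(f)}$, with $\alpha$ fixed. For uncorrelated inputs, GOK show that slow memory divides the relative update by about $1+\alpha$. A simple loss behaves differently.

Take $L(x)=\hat x_2^2/2$ in the plane, and let the direction alternate between $(\cos\theta,\pm\sin\theta)$. The gradient is $\sin\theta\cos\theta\,(-\sin\theta,\pm\cos\theta)$. Since $W(0)>0>W(\pi)$, the steady response of the weights is

$$
x_t=\eta\sin\theta\cos\theta\,\bigl(W(0)\sin\theta,\ \pm|W(\pi)|\cos\theta\bigr).
$$

This is an exact orbit when $\tan^2\theta=|W(\pi)|/W(0)$. Its squared relative update $\eta^2\|u_t\|^2/\|x_t\|^2$ equals $(1-\delta)^2\cos^2\theta+(1+\delta)^2\sin^2\theta$, which simplifies to

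$$
q_{\rm osc}^2:=(1-\delta^2)\frac{1-\delta\bar\beta}{1+\delta\bar\beta},
\qquad\text{where}\qquad
\frac{1-\bar\beta}{1+\bar\beta}:=\frac{1}{\sum_j\alpha_j}\sum_j\alpha_j\frac{1-\beta_j}{1+\beta_j}. \tag{3.1}
$$

In the regime above, the slowdown is only about $\sqrt{1+\alpha}$. *Could another loss remove the cooling altogether?*

## 4 Memory-Induced Cooling on Every Loss

We measure rotation by the pathwise version of GOK's relative-update scale,

$$
q_T^2:=\frac{\eta^2\sum_{t<T}\|u_t\|^2}{\sum_{t<T}\|x_t\|^2}.
$$

Let $0\le\beta_1<\dots<\beta_K<1$ and $\alpha_j>0$ be constant. The function $H$ has exactly one zero $\rho_j$ in each interval $(\beta_j,\beta_{j+1})$.

**Theorem 4.1 (The Range of Rotation).** Suppose that every $\rho_j\le\delta$, or that $K=2$. Then $\operatorname{Re}W$ has a unique zero $\omega_*\in(0,\pi)$. Put $q_{\rm rot}=|e^{\mathrm i\omega_*}-\delta|$.

Consider any initial state and any tangent inputs, not all zero, with $\max_{t<T}\|a_t\|^2=o(\sum_{t<T}\|a_t\|^2)$. Every limit point of $q_T$ lies in

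$$
[q_{\rm rot},q_{\rm osc}]\quad\text{if every }\rho_j\le\delta,
\qquad\qquad
[q_{\rm osc},q_{\rm rot}]\quad\text{if }K=2\text{ and }\rho_1>\delta .
$$

Periodic orbits of smooth losses, with buffers initialized on the orbit, attain $q_{\rm osc}$ and approach $q_{\rm rot}$. The endpoints coincide exactly when $K=1$, or when $K=2$ and $\rho_1=\delta$.

The proof is in Appendix B. For one buffer, the theorem shows that the white-noise rotation rate is exact on every loss. A second timescale generally makes the rate depend on the loss. For linear AdEMAMix, the condition $\rho_1\le\delta$ reads

$$
\alpha(1-\beta^{(s)})(\delta-\beta^{(f)})\ \ge\ (1-\beta^{(f)})(\beta^{(s)}-\delta).
$$

When it holds, no loss cools less than the orbit of Section 3.

**Example: The Pretraining Hyperparameters.** GOK's values are $\eta\lambda=8\cdot10^{-5}$, $\beta^{(f)}=0.85$, $\beta^{(s)}=0.9999$ and $\alpha=12$. Held constant, they satisfy the condition. The guaranteed slowdown relative to $\alpha=0$ is $3.58$, while the white-noise formula gives $9.2$. GOK measure about $6$ in scheduled, preconditioned runs.

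> **Takeaway.** When all its zeros are at most $\delta$, a mixture of buffers rotates no faster than a single buffer with retention $\bar\beta$, whatever the loss.

## 5 Which Optimizers Anneal Themselves

### 5.1 The Radial Symbol

Convergence calls for a broader class, in which memory may grow during training. We allow any rescaling of the iterate, since the loss does not see it.

**Definition 5.1 (Regular Method).** A method is *regular* if, for all inputs,

$$
r_tx_t=h_tx_0-\sum_{n<t}(\gamma+\psi_{t,n})\,p_na_n. \tag{5.1}
$$

Here all coefficients are deterministic, $r_t,p_t>0$, and $\gamma\ge0$. For some $C_0<\infty$, $\varrho\in(0,1)$ and $|h|\le C_0$, we require:

1. $|h_t-h|\le C_0\varrho^t$ and $|\psi_{t,n}|\le C_0\varrho^{t-n}$;
2. $\psi_{n+k,n}\to\psi_k$ as $n\to\infty$, for each $k\ge1$;
3. $p_0=1$, and $p_n\le C_0p_t$ whenever $n\le t$.

The coefficient $\gamma$ is the lasting effect of an input, and $\psi$ is its transient effect. The weights $p_t$ favor recent inputs. Every time-invariant method whose impulse response and free response converge geometrically, the former to a nonnegative limit, is regular with $r_t=p_t=1$.

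**Definition 5.2 (Radial Symbol and Memory Length).** For a representation (5.1), put

$$
\kappa(\omega):=\frac\gamma2-\sum_{k\ge1}\psi_k\cos k\omega,
\qquad
N_T:=\frac1{p_T}\sum_{t<T}p_t .
$$

The symbol gives the rate at which inputs of frequency $\omega$ push the weights outward. Its mean is $\gamma/2$. When $\gamma>0$, uncorrelated inputs sample only this mean and always increase the norm. A loss, in contrast, can select a frequency.

### 5.2 The Dichotomy

**Theorem 5.3 (Self-Annealing Criterion).** Fix a regular method and the norm $\|x_0\|>0$.

**(i)** Suppose $\min\kappa>0$. For every $\ell$ there is a constant $C$ such that, for every dimension, every $\ell$-smooth loss, every oracle satisfying Assumption 2.1, and every $T\ge1$,

$$
\frac{\sum_{t<T}p_t\,\mathbb E\|g_t\|^2}{\sum_{t<T}p_t}
\le C\left(\frac1{N_T}+\frac{\sigma}{\sqrt{N_T}}\right). \tag{5.2}
$$

**(ii)** Suppose $\min\kappa<0$. Assume also that $p_{t+1}/p_t\to1$ and that the method has no delay, meaning $\inf_t|\gamma+\psi_{t+1,t}|>0$. Then there are $\ell,c>0$ with the following property. For every $T$, some $\ell$-smooth loss on $\mathbb R^{T+1}$ has $\|g_t\|\ge c$ for all $t<T$ when the method uses exact gradients.

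The proof is in Appendix C. When $N_T$ is proportional to $T$, the bound (5.2) has the order that is optimal for smooth nonconvex problems in Euclidean space (Carmon et al., 2020; Arjevani et al., 2023). The method needs no knowledge of $\ell$, $\sigma$ or $T$. Part (ii) starts from an empty gradient history, so it concerns the standard zero initialization of the buffers.

**Example: Familiar Methods.**

- With constant coefficients and weight decay, (2.1) has $\gamma=0$ and $p_t=1$. Its symbol is nonzero with mean zero, so (ii) applies.
- Without weight decay, any positive mixture of constant buffers has $\kappa=\eta\sum_j\alpha_j(\frac12+\sum_{k\ge1}\beta_j^k\cos k\omega)$. This is a positive combination of Poisson kernels, so (i) applies.
- The optimistic update $x_{t+1}=x_t-\eta(2a_t-a_{t-1})$ has $\kappa=\eta(\frac12-\cos\omega)$. It falls under (ii) even without weight decay.

> **Takeaway.** Within this class, and apart from the boundary $\min\kappa=0$, a method with long memory and no delay either converges on all smooth losses without tuning or has no dimension-free rate.

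## 6 Consequences for AdEMAMix

### 6.1 The Warm-Up Schedule

AdEMAMix increases its slow amplitude and its slow half-life linearly. Continuing this warm-up indefinitely gives

$$
1-\beta_t^{(s)}=\frac Dt+O(t^{-2}),\qquad \alpha_t=\frac{\chi t}{D}+O(1). \tag{6.1}
$$

We call $\chi=\lim\alpha_t(1-\beta^{(s)}_t)$ the *slow gain*, and set

$$
\chi_c:=\frac{2\eta\lambda}{2-\eta\lambda}.
$$

**Corollary 6.1 (Threshold for Endogenous Annealing).** Run linear AdEMAMix from zero buffers, with constant $\eta$, $\lambda$ and $\beta^{(f)}\in[0,1)$. Let $\alpha_t>0$ and $\beta_t^{(s)}\in(0,1)$ satisfy (6.1), with $D\ge1$ and $\chi>0$.

**(a)** If $\chi>\chi_c$, then on every $\ell$-smooth loss, under Assumption 2.1,

$$
\frac1T\sum_{T/2\le t<T}\mathbb E\|g_t\|^2\le C\left(\frac1T+\frac\sigma{\sqrt T}\right).
$$

**(b)** Suppose $\chi>\chi_c$ and the tangent inputs have norms between two positive constants. Then $\|x_t\|\asymp\sqrt t$ for large $t$, and the turning angle is $O(t^{-1/2})$, along every trajectory.

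Suppose further that the loss is smooth on a product of spheres, and that each of these finitely many groups receives such inputs, unbiased for its spherical gradient. Then the average in (a) is $O(T^{-1/2})$.

**(c)** If $\chi<\chi_c$, the conclusion of Theorem 5.3(ii) holds.

The threshold depends on neither $\beta^{(f)}$ nor $D$. GOK's schedule has $D\approx19$ and $\chi\approx1.2\cdot10^{-3}$, about fifteen times $\chi_c$.

### 6.2 A Fixed Slow Timescale

With constant hyperparameters, the same criterion bounds the gradient floor.

**Corollary 6.2 (Gradient Floor).** Fix $\eta$, $\lambda$, $\beta^{(f)}$ and $\chi>\chi_c$. Use zero initial buffers and constant $\alpha$ and $\beta^{(s)}$ with $\alpha(1-\beta^{(s)})=\chi$. For all sufficiently large $\alpha$ and all $T\ge\alpha/\chi$, the left side of (5.2), with $p_t=(\beta^{(s)})^{-t}$, is at most

$$
C\left(\frac1\alpha+\frac\sigma{\sqrt\alpha}\right)
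$$

on every $\ell$-smooth loss under Assumption 2.1. The constant does not depend on $\alpha$.

For comparison, the orbit of Section 3 has squared gradient of order $1/\alpha$. Both corollaries are proved in Appendix D.

> **Takeaway.** In linear AdEMAMix, memory can replace learning-rate decay on every smooth loss. It does so once the slow gain exceeds a threshold of about $\eta\lambda$.

## 7 Conclusion

Tangency determines when linear memory cools a scale-invariant problem. It bounds the rotation rate sharply and yields a criterion for convergence that involves neither the loss nor the noise. The AdEMAMix warm-up meets this criterion above an explicit threshold.

Our convergence bounds concern averaged squared gradients, rather than the final loss, and we have not optimized their constants. Coordinatewise Adam normalization generally destroys tangency and lies outside the theory. The case $\min\kappa=0$ also remains open.

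## Appendix A: Related Work

**Multi-Timescale Optimizer Memory.** GOK is the closest work and the source of our question. They express the stationary norm through update correlations, and evaluate it for uncorrelated inputs with a constant mean. Zhu et al. (2026, Prop. E.1) obtain norm inflation from slow momentum for independent Gaussian gradients. Morwani et al. (2025) and Ferbach et al. (2026) connect AdEMAMix to acceleration, and the latter study memory that grows with time. Graldi et al. (2026b) bound the last iterate for prescribed rotational schedules on a geodesically convex cap. Here the schedule is generated by the trajectory and the loss may be nonconvex.

**Radial Dynamics and Automatic Rate Tuning.** Wan et al. (2021) and Kosson et al. (2024) derive equilibrium rotation rates for single-buffer methods under steadiness or random-walk assumptions. Heo et al. (2021) show that momentum increases the norm when there is no weight decay. Arora et al. (2019) prove that scale invariance tunes the learning rate of plain SGD without weight decay; Wu et al. (2018) relate this effect to AdaGrad. Theorem 5.3 identifies the linear methods that share this property, including methods with constant weight decay. Rescaling iterates by a time-dependent factor, as in (5.1), follows Li and Arora (2020).

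**Frequency Conditions and Hard Instances.** Frequency tests for feedback systems go back to the circle criterion (Zames, 1966), and Lessard et al. (2016) brought such tools to optimization. Goujaud et al. (2023) use cycles on roots of unity against the heavy-ball method. Our descent argument combines the usual virtual iterate for momentum (Ghadimi et al., 2015) with AdaGrad summation (Levy et al., 2018; Ward et al., 2019). Introducing a new coordinate at each step is standard in oracle lower bounds (Carmon et al., 2020). We know of no earlier two-sided criterion for scale-invariant losses, or of the norm-regulating construction in Appendix C.3.

## Appendix B: Proofs for Memory-Induced Cooling

### B.1 Realizing Prescribed Gradients

**Lemma B.1 (Interpolation).** Let finitely many unit vectors $v_t$ have pairwise distances at least $r>0$. Let $a_t\perp v_t$ and $\|a_t\|\le G$. There is an $\ell$-smooth loss with $g(v_t)=a_t$ for all $t$, where $\ell$ depends only on $r$ and $G$.

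*Proof.* Fix a smooth function $\Theta$ that equals $1$ near zero and vanishes on $[1/9,\infty)$. Set

$$
L(x)=\sum_t\Theta\bigl(\|\hat x-v_t\|^2/r^2\bigr)\langle a_t,\hat x\rangle .
$$

The summands have disjoint supports. The first two derivatives of each, as a function of $\hat x$, are bounded in terms of $r$ and $G$. At $v_t$, the spherical gradient is the tangential part of $a_t$, which is $a_t$. ∎

### B.2 Proof of Theorem 4.1

*Step 1 (the spectral constraint).* Put $A_T=\sum_{t<T}\|a_t\|^2$, which tends to infinity by hypothesis. Define the probability measure

$$
\mu_T(d\omega)=\frac1{2\pi A_T}\Bigl\|\sum_{t<T}a_te^{-\mathrm i\omega t}\Bigr\|^2d\omega .
$$

Feed the optimizer $a_0,\dots,a_{T-1}$ and then zeros. The filters decay geometrically, so the weights and updates after time $T$ have total squared norm $O(1+\max_{t<T}\|a_t\|^2)=o(A_T)$. The response to the initial state also decays geometrically. Parseval's identity therefore gives

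$$
\begin{aligned}
\sum_{t<T}\|x_t\|^2&=\eta^2A_T\Bigl(\int|W|^2d\mu_T+o(1)\Bigr),\\
\sum_{t<T}\|u_t\|^2&=A_T\Bigl(\int|E|^2d\mu_T+o(1)\Bigr),\\
0=\sum_{t<T}\langle x_t,a_t\rangle&=-\eta A_T\Bigl(\int\operatorname{Re}W\,d\mu_T+o(1)\Bigr).
\end{aligned}
$$

Let $q$ be a limit point of $q_T$, and pass to a subsequence on which $\mu_T$ converges weakly to $\mu$. All zeros of $H$ lie in $(0,1)$, so $W$ does not vanish. Let $\nu$ be the law of $s=\cos\omega$ under the probability measure proportional to $|W|^2\mu$. Write $\varphi(\cos\omega)=\operatorname{Re}(1/W(\omega))$. Since $|E|^2=|\zeta-\delta|^2|W|^2$,

$$
\int\varphi\,d\nu=0,\qquad q^2=1+\delta^2-2\delta\int s\,d\nu. \tag{B.1}
$$

*Step 2 (convexity).* The rational function $1/W=(\zeta-\delta)/(\zeta H(\zeta))$ has at most simple poles, located at $0$, $\infty$ and the $\rho_j$. Thus

$$
\frac1W=b_1\zeta+b_0+\frac{b_{-1}}\zeta+\sum_j\frac{R_j}{\zeta-\rho_j},
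\qquad R_j=\frac{\rho_j-\delta}{\rho_jH'(\rho_j)},
$$

with real coefficients. As $H'(\rho_j)<0$, the residue $R_j$ has the sign of $\delta-\rho_j$. On the unit circle,

$$
\operatorname{Re}\frac1{\zeta-\rho}=\frac1{2\rho}\left(\frac{1-\rho^2}{1+\rho^2-2\rho s}-1\right),
$$

which is strictly convex in $s$ for $0<\rho<1$.

Hence $\varphi$ is convex if every $\rho_j\le\delta$, and strictly concave if $K=2$ and $\rho_1>\delta$. Among these cases, it is affine exactly when $K=1$, or when $K=2$ and $\rho_1=\delta$. Also $\varphi(-1)<0<\varphi(1)$. So $\varphi$ has a unique zero $s_*=\cos\omega_*$, where it changes sign.

*Step 3 (the two bounds).* Suppose $\varphi$ is convex, and put $\bar s=\int s\,d\nu$. Jensen's inequality gives $\varphi(\bar s)\le0$. Hence $\bar s\le s_*$ and $q\ge q_{\rm rot}$.

Next, $\varphi$ lies below its increasing chord on $[-1,1]$. By (B.1), $\bar s$ is at least the zero of that chord. This zero is the mean of the unique measure on $\{-1,1\}$ that satisfies the constraint. The ratio of its masses at $-1$ and $1$ is $|W(\pi)|/W(0)$, so it is the measure of the orbit in Section 3. Thus $q\le q_{\rm osc}$.

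Both inequalities reverse when $\varphi$ is concave. The zero of the chord equals $s_*$ exactly when $\varphi$ is affine.

*Step 4 (sharpness).* Section 3 attains $q_{\rm osc}$. For the other endpoint, choose rational multiples $\omega_1,\omega_2$ of $\pi$ on opposite sides of $\omega_*$. Choose $B_1,B_2>0$ with $\sum_jB_j^2\operatorname{Re}W(\omega_j)=0$. In $\mathbb C^2=\mathbb R^4$, set

$$
a_t=\bigl(B_je^{\mathrm i\omega_jt}\bigr)_{j=1,2},\qquad
x_t=\bigl(-\eta W(\omega_j)B_je^{\mathrm i\omega_jt}\bigr)_{j=1,2}.
$$

This is a periodic solution of (2.1) with tangent inputs. Its norm is constant and $x_t$ determines $a_t$, so Lemma B.1 supplies a loss with these gradients. Its measure $\nu$ is supported on $\cos\omega_1$ and $\cos\omega_2$. Letting both frequencies tend to $\omega_*$ gives $q\to q_{\rm rot}$. ∎

## Appendix C: Proof of the Self-Annealing Criterion

Constants $c,C>0$ may depend on the method, on $\|x_0\|$, and in Appendix C.2 on $\ell$. They do not depend on $d$, $T$ or $\sigma$. Write

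$$
b_t=p_ta_t,\qquad S_t=\sum_{n<t}\|b_n\|^2,\qquad X_t=r_tx_t=z_t+y_t,
$$

where

$$
z_t=hx_0-\gamma\sum_{n<t}b_n,\qquad
y_t=(h_t-h)x_0-\sum_{n<t}\psi_{t,n}b_n .
$$

Cauchy–Schwarz gives

$$
\|y_t\|^2\le C\Bigl(\varrho^t+\sum_{n<t}\varrho^{t-n}\|b_n\|^2\Bigr). \tag{C.1}
$$

### C.1 The Norm as an Accumulator

**Lemma C.1 (Pathwise Norm Growth).** If $\kappa_*:=\min\kappa>0$, there is a deterministic $t_0$ such that every tangent input sequence satisfies

$$
\gamma\kappa_*S_T-C(1+S_{t_0})\le\|z_T\|^2\le C(1+S_T).
$$

If $\psi_{t,n}=\psi_{t-n}$, one can take $t_0=0$.

*Proof.* Since the mean of $\kappa$ is $\gamma/2$, we have $\gamma>0$. Tangency gives $\langle z_t,b_t\rangle=-\langle y_t,b_t\rangle$. Expand $\|z_t-\gamma b_t\|^2$ and sum over $t$:

$$
\frac{\|z_T\|^2-\|z_0\|^2}{2\gamma}
=\frac\gamma2S_T-\sum_{n<t<T}\psi_{t,n}\langle b_n,b_t\rangle
+\sum_{t<T}(h_t-h)\langle x_0,b_t\rangle. \tag{C.2}
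$$

The double sum is at most $CS_T$ in absolute value, and the last sum is at most $C\sqrt{S_T}$. This proves the upper bound.

If $\psi_{t,n}$ is replaced by $\psi_{t-n}$, the first two terms on the right of (C.2) become

$$
\frac1{2\pi}\int_{-\pi}^{\pi}\kappa(\omega)\Bigl\|\sum_{t<T}b_te^{-\mathrm i\omega t}\Bigr\|^2d\omega\ \ge\ \kappa_*S_T .
$$

By dominated convergence, choose $t_0$ with $\sum_k\sup_{n\ge t_0}|\psi_{n+k,n}-\psi_k|\le\kappa_*/4$. The replacement then costs at most $\kappa_*S_T/4$ for $n\ge t_0$, and at most $C\sqrt{S_{t_0}S_T}$ for $n<t_0$. Finally,

$$
C\sqrt{(1+S_{t_0})S_T}\le\kappa_*S_T/4+C'(1+S_{t_0}),
$$

which proves the lower bound. ∎

### C.2 Proof of Theorem 5.3(i)

*Step 1 (smoothness estimates).* The loss has a critical point on the sphere, so $\|g\|\le2\ell$. We may therefore normalize it so that $0\le L\le2\pi\ell$, and we set $L(0)=0$. For $z\ne0$ and $s=\|v\|/\|z\|$,

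$$
\left|L(z+v)-L(z)-\frac{\langle g(z),v\rangle}{\|z\|}\right|\le C\min(s^2,s),
\qquad
\|g(z+v)-g(z)\|\le2\ell s. \tag{C.3}
$$

For $s\le1/2$, the first bound holds because $\nabla L$ is $C/\|z\|^2$-Lipschitz on that ball. For $s>1/2$, it follows from the bounds on $L$ and $g$. The second bound holds because the two directions differ by at most $2s$.

*Step 2 (a starting time).* Put $U_t=\sqrt{S_t}$ and $B=C_1(1+S_{t_0})$. Let $\tau$ be the first $t\ge t_0$ with $S_t\ge B$. For $C_1$ large, Lemma C.1 and (C.1) give

$$
U_t\ge1,\qquad cU_t\le\|z_t\|\le CU_t,\qquad\|y_t\|\le CU_t\qquad(t\ge\tau).
$$

The event $\{\tau\le t\}$ is determined before $a_t$ is drawn. We will also use

$$
M_t:=\min\bigl(\|b_t\|^2/U_t,\ \|b_t\|\bigr)\le3(U_{t+1}-U_t),
$$

which follows from $U_{t+1}-U_t\ge\|b_t\|^2/(2U_t+\|b_t\|)$.

*Step 3 (descent after $\tau$).* Let $\mathbb E_t$ denote expectation given the past. On $\{\tau\le t\}$, apply (C.3) first with $v=-\gamma b_t$ and then with $v=y_t$:

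$$
U_t\,\mathbb E_t[L(z_{t+1})-L(z_t)]
\le-c\,p_t\|g_t\|^2+C\frac{p_t\|g_t\|\,\|y_t\|}{U_t}+C\,\mathbb E_tM_t .
$$

We have $p_t\|g_t\|\le\mathbb E_t\|b_t\|$. Considering the cases $\|b_t\|\le U_t$ and $\|b_t\|>U_t$ separately gives

$$
\frac{\|b_t\|\,\|y_t\|}{U_t}\le C\left(M_t+\frac{\|y_t\|^2}{U_t}\right).
$$

The three resulting sums are bounded pathwise. First, $\sum_{\tau\le t<T}M_t\le3U_T$. Second, (C.1) and $\|b_n\|^2\le2U_{n+1}(U_{n+1}-U_n)$ give

$$
\sum_{\tau\le t<T}\frac{\|y_t\|^2}{U_t}\le C(1+U_T).
$$

Third, $U_t$ is nondecreasing, so summation by parts gives

$$
\sum_{\tau\le t<T}U_t\,[L(z_t)-L(z_{t+1})]\le2\pi\ell\,U_T .
$$

Taking expectations, we obtain

$$
\mathbb E\sum_{\tau\le t<T}p_t\|g_t\|^2\le C(1+\mathbb EU_T). \tag{C.4}
$$

*Step 4 (steps before $\tau$).* We have $\|g_t\|^2=\mathbb E_t\langle a_t,g_t\rangle$ and

$$
\langle a_t,g_t\rangle\le\tfrac12\|g_t\|^2+\min\bigl(\tfrac12\|a_t\|^2,\ 2\ell\|a_t\|\bigr).
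$$

Since $p_t\ge1/C_0$, it follows that $p_t\|g_t\|^2\le C\,\mathbb E_t\min(\|b_t\|^2,\|b_t\|)$.

Among the indices $t<\min(\tau,T)$, all but the last contribute at most $B$ in total to the sum of these minima. The last contributes at most $U_T$. As $\mathbb EB\le C(1+\sigma^2)$, combining this with (C.4) yields

$$
A:=\sum_{t<T}p_t\,\mathbb E\|g_t\|^2\le C(1+\sigma^2+\mathbb EU_T).
$$

*Step 5 (closing the bound).* By Assumption 2.1 and property 3,

$$
(\mathbb EU_T)^2\le\sum_{t<T}p_t^2\bigl(\mathbb E\|g_t\|^2+\sigma^2\bigr)
\le C_0\bigl(p_TA+\sigma^2p_T^2N_T\bigr).
$$

Therefore $A\le C(1+\sigma^2+p_T+\sigma p_T\sqrt{N_T})$. Divide by $p_TN_T$. If $\sigma^2\le N_T$, the term $\sigma^2/N_T$ is at most $\sigma/\sqrt{N_T}$, and (5.2) follows. Otherwise (5.2) follows directly from $\|g\|\le2\ell$. ∎

### C.3 Proof of Theorem 5.3(ii)

Let $e_0,e_1,\dots$ be orthonormal vectors orthogonal to $x_0$. We construct tangent inputs $a_t\in\operatorname{span}(x_0,e_0,\dots,e_t)$ such that, for all $t$,

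$$
\|a_t\|\le C,\qquad|\langle a_t,e_t\rangle|\ge c,\qquad\|X_t\|\le Cp_t. \tag{C.5}
$$

This suffices. The $e_t$-coordinate of $X_{t+1}$ has size at least $cp_t$, because there is no delay. All earlier iterates have zero $e_t$-coordinate. Since $p_{t+1}/p_t$ is bounded, the directions $\hat x_t$ are uniformly separated. Apply Lemma B.1 to the first $T$ directions. By induction, the method reproduces the constructed trajectory on that loss.

If $\gamma=0$, the choice $a_t=e_t$ satisfies (C.5). Assume from now on that $\gamma>0$. We will hold $\|z_t\|/p_t$ nearly constant by switching between two input patterns.

*Step 1 (two patterns).* For a finite real sequence $f=(f_0,f_1,\dots)$ with zero sum, put

$$
Q(f):=-\sum_{j<k}(\gamma+\psi_{k-j})f_jf_k
=\frac\gamma2\sum_jf_j^2-\sum_{j<k}\psi_{k-j}f_jf_k .
$$

Take $f_j=\cos\omega j$ for $0\le j<J$, where $\omega\in(0,\pi)$ is a rational multiple of $\pi$ and $J$ is a multiple of its period. Then $f$ has zero sum and $Q(f)=J\kappa(\omega)/2+O(1)$.

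The continuous function $\kappa$ has positive mean and negative minimum. After scaling and padding with zeros, we thus obtain two sequences $f^\pm$, supported on a common interval $[0,J)$, with

$$
\sum_jf_j^\pm=0,\qquad f_0^\pm\ne0,\qquad Q(f^\pm)=\pm1 .
$$

*Step 2 (the inputs).* We will first fix a small $\varepsilon>0$ and then a large $t_1$. Terms $o(1)$ vanish as $t_1\to\infty$, uniformly in $t\ge t_1$. Through Step 4, constants do not depend on $\varepsilon$ or $t_1$.

For $t<t_1$, use $a_t=e_t$. Define

$$
v=\frac{z_{t_1}}{\|z_{t_1}\|},\qquad
P_t=\|z_{t_1}\|\frac{p_t}{p_{t_1}},\qquad
\Lambda_t=\frac{\langle z_t,v\rangle}{P_t}.
$$

Thus $\Lambda_{t_1}=1$. Since $\|z_{t_1}\|^2\ge\gamma^2\sum_{n<t_1}p_n^2$ and $p_{t+1}/p_t\to1$, we have $p_{t_1}=o(P_t)$.

At each time $n\ge t_1$, start a pattern $f^{(n)}$ in the new coordinate $e_n$. Choose $f^+$ if $\Lambda_n<1$, and $f^-$ otherwise. For $t\ge t_1$, set

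$$
b_t=b_t^\circ+\xi_tv,\qquad
b_t^\circ=\varepsilon\sum_{n=t_1}^tP_nf^{(n)}_{t-n}e_n,\qquad
\xi_t=-\frac{\langle X_t,b_t^\circ\rangle}{\langle X_t,v\rangle}.
$$

These inputs are tangent as long as the denominator is nonzero. Step 4 verifies this.

*Step 3 (radial work).* The coordinate $e_n$ receives only the pattern started at time $n$. By (5.1),

$$
d_t:=\langle X_t,b_t^\circ\rangle
=-\varepsilon^2\sum_{n=t_1}^tP_n^2f^{(n)}_{t-n}\sum_{j<t-n}(\gamma+\psi_{t,n+j})f^{(n)}_j .
$$

At most $J$ terms of the outer sum are nonzero, so $|d_t|\le C\varepsilon^2P_t^2$. If the last $J$ patterns all equal $f^+$, or all equal $f^-$, then property 2 and $p_{t+1}/p_t\to1$ give, with the corresponding sign,

$$
d_t=\varepsilon^2P_t^2\,(\pm1+o(1)). \tag{C.6}
$$

*Step 4 (the norm is regulated).* We prove by induction that

$$
|\Lambda_t-1|\le\tfrac14,\qquad|\langle y_t,v\rangle|\le\tfrac14P_t .
$$

These bounds imply $\langle X_t,v\rangle/P_t\in[\frac12,\frac32]$, and hence $|\xi_t|\le C\varepsilon^2P_t$.

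The initial point and the inputs before $t_1$ contribute $O(p_{t_1})=o(P_t)$ to $y_t$. Later inputs contribute at most $C\varepsilon^2P_t$ in direction $v$. So the second bound holds at $t_1$ and propagates.

For the first bound, $z_{t+1}=z_t-\gamma b_t$ gives

$$
\Lambda_{t+1}=\Lambda_t+\frac{\gamma\,d_t}{P_t\langle X_t,v\rangle}+o(1).
$$

Each increment is at most $C\varepsilon^2+o(1)$ in size. By (C.6), the increment is positive once $\Lambda$ has been below $1$ for $J$ consecutive steps. It is negative once $\Lambda$ has been at least $1$ for $J$ consecutive steps. Consequently,

$$
|\Lambda_{t+1}-1|\le(J+1)\bigl(C\varepsilon^2+o(1)\bigr)\le\tfrac14
$$

for small $\varepsilon$ and large $t_1$. This closes the induction.

*Step 5 (uniform bounds).* Fix these values of $\varepsilon$ and $t_1$. The ratio $P_t/p_t$ is a positive constant, so the first two bounds in (C.5) hold.

A completed pattern has zero sum and leaves nothing in $z_t$. Hence $z_t$ consists of $\Lambda_tP_tv$ and at most $J$ unfinished patterns, which gives $\|z_t\|\le Cp_t$. By (C.1), also $\|y_t\|\le Cp_t$. The finitely many times before $t_1$ affect only the constants. This proves (C.5). ∎

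## Appendix D: Proofs for AdEMAMix

### D.1 The Representation

Write $\beta=\beta^{(f)}$ and $\Pi_t=\prod_{n=1}^t\beta_n^{(s)}$. Define

$$
p_t=\frac{1-\beta_t^{(s)}}{(1-\beta_0^{(s)})\Pi_t},\qquad
F_t=(1-\beta_0^{(s)})\,\alpha_t\Pi_t,\qquad
G_t=\sum_{n<t}\delta^{t-1-n}F_n .
$$

The slow part of the update is $F_t\sum_{n\le t}p_na_n$. The fast buffer has weight response $w_k=(1-\beta)\sum_{j<k}\delta^{k-1-j}\beta^j$. Unrolling (2.1) gives

$$
x_t=\delta^tx_0-\eta\sum_{n<t}\bigl[w_{t-n}+p_n(G_t-\delta^{t-n}G_n)\bigr]a_n .
$$

By (6.1), $p_t$ is asymptotic to a positive multiple of $t^{D-1}$, and $F_tp_t\to\chi$. Therefore $G_tp_t\to\gamma:=\chi/(1-\delta)$.

For $t\ge1$, take $r_t=\gamma/(\eta G_t)$, and let $r_0=1$. Then (5.1) holds with $h_t=r_t\delta^t$, $h=0$, and

$$
\psi_{t,n}=\frac{\gamma\,w_{t-n}}{G_tp_n}-\gamma\,\delta^{t-n}\frac{G_n}{G_t},
\qquad
\psi_k=w_k-\gamma\delta^k .
$$

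Both $1/(G_tp_n)$ and $G_n/G_t$ are at most $C(1+t-n)^{D-1}$. Thus the method is regular, and $N_T\asymp T$. It has no delay, since $\gamma+\psi_{t+1,t}$ is positive and has a positive limit.

### D.2 The Symbol

We have $\sum_kw_k\zeta^{-k}=(1-\beta)\zeta/((\zeta-\beta)(\zeta-\delta))$ and

$$
\frac12+\sum_{k\ge1}\delta^k\cos k\omega=\frac{1-\delta^2}{2|\zeta-\delta|^2}.
$$

With $s=\cos\omega$, these identities give

$$
|\zeta-\delta|^2\kappa(\omega)
=\frac{\chi(1+\delta)}2-(1-\beta)\frac{(1+\beta\delta)s-\beta-\delta}{1+\beta^2-2\beta s}.
$$

The subtracted term is a ratio of affine functions with no pole on $[-1,1]$, so it is monotone there. It is negative at $s=-1$ and equals $1-\delta$ at $s=1$. Hence $\min\kappa$ has the sign of $\chi(1+\delta)/2-(1-\delta)$, which is the sign of $\chi-\chi_c$.

### D.3 Proofs of the Corollaries

*Proof of Corollary 6.1.* Parts (a) and (c) follow from Theorem 5.3, since $p_t\asymp p_T$ for $T/2\le t<T$.

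For (b), we have $S_t\asymp tp_t^2$. Lemma C.1 and (C.1) give, for large $t$,

$$
\|z_t\|\asymp p_t\sqrt t,\qquad\|y_t\|+\|b_t\|\le Cp_t .
$$

Since $r_t\asymp p_t$, we obtain $\|x_t\|\asymp\sqrt t$. Also $\|X_{t+1}-X_t\|\le Cp_t$, so the turning angle is $O(t^{-1/2})$.

With several groups, these estimates hold in each group. The step from $z_t$ to $z_{t+1}$ then has relative size $O(t^{-1/2})$ in every group, and so does the difference between $z_t$ and $X_t$. Smoothness and unbiasedness give

$$
\mathbb E_t[L(z_{t+1})-L(z_t)]\le-c\,t^{-1/2}\|g_t\|^2+C/t .
$$

Sum over $T/2\le t<T$ and use the boundedness of $L$. ∎

*Proof of Corollary 6.2.* Put $\theta=\beta^{(s)}=1-\chi/\alpha$. The weight response at age $k$ is

$$
w_k+\chi\,\frac{\theta^k-\delta^k}{\theta-\delta}.
$$

For $\theta$ close to $1$, representation (5.1) holds with $p_t=\theta^{-t}$, $r_t=p_t/\eta$, and

$$
\gamma=\frac\chi{\theta-\delta},\qquad
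\psi_{n+k,n}=(w_k-\gamma\delta^k)\,\theta^{-k}.
$$

As $\alpha\to\infty$, these coefficients converge to those of Appendix D.1 under a common geometric bound. Their symbols are therefore uniformly positive for large $\alpha$. We may take $t_0=0$ in Lemma C.1, so the constants in Appendix C.2 are uniform in $\alpha$. Finally, $N_T=\sum_{k=1}^T\theta^k\ge c\alpha$ for $T\ge\alpha/\chi$. The claim follows from (5.2). ∎
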